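# SMOOTH VALUE FUNCTIONS OF COMPLETELY SEPARABLE PROGRAMS AND MONOTONE NETWORKS

Claude

*Autonomous unpublished manuscript*

## SECTION ONE

## Introduction

In Rockafellar's thesis [16, §8] a convex program is called *completely separable* if its objective is a finite sum of convex functions of one real variable, each evaluated at a linear form in the unknowns. These programs, later named monotropic [18], have a duality theory nearly as strong as that of linear programs, and they include the equilibrium problems of non-linear networks. They look very special. The purpose of this paper is to find out how special they really are, for smooth data on compact sets, once auxiliary unknowns are allowed. We begin with the problem and some known facts.

Let $\ell_1,\dots,\ell_N$ be linear forms in $x\in R^n$ and $w\in R^q$. Holding $x$ fixed as a parameter, we obtain the value function

$$V(x)=\min_w\ \sum_{j=1}^N f_j(\ell_j(x,w)).\tag{1.1}$$

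"Smooth" will always mean $C^\infty$. A smooth function on $R$ will be called *admissible* if its second derivative lies between two positive constants. If the $f_j$ are admissible and the $\ell_j$ span all linear forms in $(x,w)$, we call $V$ a *separable value*.

The most important case is that of a network [2], [13]. There $x$ and $w$ are the potentials at the terminals and at the interior nodes. Each $\ell_j$ is the potential difference across a branch, and $f_j'$ is the increasing characteristic of the resistor in that branch. Then $V$ is called the *energy* of the network, and its gradient gives the terminal currents. General forms $\ell_j$ correspond to circuits that also contain ideal transformers.

Which functions are separable values, and which are energies? For quadratic forms the answers are classical. Every positive definite form is a sum of squares. A form depending only on potential differences is the energy of a linear network if and only if its off-diagonal coefficients are non-positive (see [8]). It is also easy to *approximate* any convex function by separable values. Our concern is exact representation by finitely many terms.

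One necessary condition is that a representation exist when all convexity requirements are dropped.

**DEFINITION 1-A**

A *ridge sum* is a finite sum $G=\sum_j g_j\circ\ell_j$, where the $\ell_j$ are linear forms and the $g_j$ are arbitrary smooth functions on $R$. A function $f$ is a *stationary value* near a set $X$ if there are a ridge sum $G$ and a smooth map $w(x)$ such that, on some open set containing $X$,

$$f(x)=G(x,w(x)),\qquad \nabla_wG(x,w(x))=0,\qquad \det\nabla^2_{w}G(x,w(x))\ne0.\tag{1.2}$$

In circuit terms, negative resistances and transformers are both permitted here. Every algebraic function, meaning a real-analytic solution of a non-trivial polynomial equation, is a stationary value near any compact convex subset of its domain (§2).

We shall prove three main theorems.

**(I)** Near a compact convex set with interior, a smooth function is a separable value if and only if it is a stationary value and its Hessian is positive definite (Theorem 4-C). Thus convexity of the whole can always be traded for convexity of every term. In particular, minimizing an algebraic function with positive definite Hessian over a polytope is exactly a completely separable program.

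**(II)** Consider networks of admissible resistors, without transformers, in which every two terminals are joined by a branch. Near a region defined by bounds on the potential differences, their energies are exactly the stationary values that satisfy, with a quadratic margin, Jensen's inequality for all *non-linear averages* (Theorem 5-F). Near a single point, this inequality can be replaced by negativity of the mixed second derivatives (Corollary 5-G).

**(III)** One fixed cost serves for all algebraic functions. If $f$ is algebraic near a polytope $X$ with interior and has positive definite Hessian on $X$, then for $x\in X$

$$f(x)=\min\Big\{\sum_j(\gamma_j\eta_j+\eta_j^3+\eta_j^4)\ \Big|\ y=(\eta_j)\ge0,\ Ay=b+Bx\Big\}\tag{1.3}$$

with suitable $\gamma_j$, $A$, $B$, $b$ (Theorem 6-C).

In §7 we show that degree four cannot be lowered in (III), and that a semidefinite Hessian is not enough. We also exhibit an analytic function with positive definite Hessian that is not a stationary value. No bound on the number of terms is obtained in any of the theorems.

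The closest earlier results known to us come from two directions. Helton and Nie [11] proved that compact convex semialgebraic sets with smooth, positively curved boundary are projections of spectrahedra. Scheiderer [19] showed that second-order cones suffice. Those representations use many non-linear constraints and are confined to algebraic data. In (1.3) all constraints are linear, and (I) and (II) cover transcendental data as well. In circuit theory, Chua and Lam [5] studied the decomposition of non-linear multiports, and Chua and Curtin [4] synthesized reciprocal piecewise-linear multiports from two-terminal resistors and transformers. Their resistors are not required to be monotone.

All three theorems rest on Theorem 3-C, which writes any stationary value exactly as a polynomial plus the value of an almost quadratic program. This lets us absorb the error of a good approximation into finitely many further terms.

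## SECTION TWO

## Stationary Values

We write $[x,a]$ for the inner product and $|x|$ for the Euclidean norm. A *convex body* is a compact convex set with non-empty interior. "Near $X$" means "on some open set containing $X$." The maximum on $X$ of the absolute values of the derivatives of $f$ of order at most $k$ is denoted by $\|f\|_{k,X}$. By the Weierstrass theorem, a function smooth near a compact set is a limit of polynomials in each of these norms.

By polarization, every polynomial is a ridge sum with polynomial terms. A stationary value is of *polynomial type* if $G$ in (1.2) can be taken to be a polynomial.

**THEOREM 2-A**

Let $X$ be a convex body.

(a) The stationary values near $X$ form a vector space, and those of polynomial type form a subspace.

(b) Every separable value is a stationary value with positive definite Hessian. Separable values are closed under positive linear combinations, translations, and addition of affine functions.

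(c) If $b$ is algebraic near $X$, then $b$ is a stationary value of polynomial type. If moreover $g$ is smooth near $b(X)$, then $g\circ b$ is a stationary value.

*Proof:* To form linear combinations, give each summand its own auxiliary variables. For a separable value, the sum in (1.1) is strongly convex in $(x,w)$. Its minimizer $w(x)$ is therefore smooth by the implicit function theorem, and the Hessian of $V$ is a Schur complement of a positive definite matrix. Translations and affine functions can be absorbed into the $f_j$. This proves (a) and (b).

For (c) we use the Artin–Mazur theorem [3, Theorem 8.4.4]. On a convex semialgebraic neighborhood of $X$, it provides an algebraic map $w(x)$, with first component $b$, whose graph is an open subset of a non-singular $n$-dimensional algebraic set. Let $h$ be a vector of generators of the ideal of this set. Along the graph, the kernel of the derivative of $h$ is the tangent space, so $\partial h/\partial w$ is injective there.

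Consequently $H=\nabla_w|h|^2$ vanishes on the graph, and the square matrix $J=\partial H/\partial w$ is invertible there. Extend $g$ smoothly to $R$, and let

$$G(x,w,\lambda)=g(w_1)+[\lambda,H(x,w)].$$

This is a ridge sum, and it is a polynomial when $g(t)=t$. At $w=w(x)$ the equation $\nabla_wG=0$ determines a smooth $\lambda(x)$. The Hessian in $(w,\lambda)$ has the form $\begin{pmatrix}*&J^T\\ J&0\end{pmatrix}$, so it is invertible.

## SECTION THREE

## Exact Approximation

The *weight* of a ridge sum $\sum g_j\circ\ell_j$ is the number

$$\sum_j|\ell_j|^2\sup_{t\in R}|g_j''(t)|.$$

It bounds the norm of the Hessian. We say that the sum is *polynomial over* a compact connected set $K$ if each $g_j$ agrees with a polynomial near the interval $\ell_j(K)$.

The first lemma is proved in Appendix A. Its point is that the constant does not depend on the degree.

**LEMMA 3-A**

Let $K$ and $K'$ be convex bodies in $R^d$ with $K\subset\operatorname{int}K'$. There is a constant $C$ such that every polynomial $P$ agrees near $K$ with a ridge sum, polynomial over $K$, of weight at most $C\|P\|_{d+3,K'}$.

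The second lemma undoes a minimal convolution with a square.

**LEMMA 3-B**

Let $\omega$ be smooth on $R$ with $\sup|\omega''|<1$. There is a smooth function $\psi$ on $R$ such that

$$\omega(\tau)=\min_s\{\psi(s)+\tfrac12(s-\tau)^2\}.$$

The minimum is attained at $s=\tau-\omega'(\tau)$, where $\psi''(s)=\omega''(\tau)/(1-\omega''(\tau))$.

*Proof:* The map $\tau\to s=\tau-\omega'(\tau)$ is a diffeomorphism of $R$. Define $\psi(s)=\omega(\tau)-\frac12\omega'(\tau)^2$. Differentiation gives $\psi'(s)=\omega'(\tau)=\tau-s$, and then the formula for $\psi''$. Since $1+\psi''>0$, the stationary point is the minimum.

**THEOREM 3-C** (Exact Approximation Theorem)

Let $X$ and $X'$ be convex bodies in $R^n$ with $X\subset\operatorname{int}X'$, and let $e$ be a stationary value near $X'$. There is an integer $M$ with the following property. For every $\theta>0$ there are a polynomial $e_0$ with $\|e-e_0\|_{n+3,X'}<\theta$, and a ridge sum $\Phi$ on $R^{n+M}$ of weight less than $\theta$, such that

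$$e(x)=e_0(x)+\min_{y\in R^M}\{\tfrac12|y|^2+\Phi(x,y)\}\quad\text{for all }x\in X.\tag{3.1}$$

The minimum is attained with $|y|<1$. If $e$ is of polynomial type, $\Phi$ can be taken polynomial over $X\times\{|y|\le1\}$.

*Proof:* We may assume $\theta<1$. Let $G=\sum_{j=1}^Ng_j\circ\ell_j$ and $w(x)\in R^q$ represent $e$ as in (1.2). Put $M=N+q$ and $k=n+M+3$. Write $y=(s,v)\in R^N\times R^q$, and let

$$K=X\times\{|y|\le1\},\qquad K'=X'\times\{|y|\le2\}.$$

Let $C$ be the constant of Lemma 3-A for these bodies.

*Part 1: The stationary point is made a minimum.* Let $h=\nabla_wG$ and $\delta=w-w(x)$. By Taylor's formula,

$$G=e(x)+[A\delta,\delta],\qquad h=J\delta,$$

where $A(x,w)$ and $J(x,w)$ are smooth matrices and $J$ is invertible when $\delta=0$. Choose $\sigma>0$ so that $J$ is invertible on the compact tube

$$\mathcal T=\{(x,w)\mid x\in X',\ |\delta|\le3\sigma\}.$$

With $S=(J^{-1})^T\big(\frac1{2\sigma^2}I-A\big)J^{-1}$ we have, near $\mathcal T$,

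$$G+[Sh,h]=e(x)+\frac{|\delta|^2}{2\sigma^2}.\tag{3.2}$$

*Part 2: The ingredients of (3.2) are replaced by polynomials.* Fix compact intervals $I_j$ containing $\ell_j(\mathcal T)$ in their interiors. Take a number $\kappa>0$. Take polynomials $p_j$, $\tilde S$, $\tilde w$, $e_0$ approximating $g_j$, $S$, $w(\cdot)$, $e$, with derivatives up to order $k+2$, on $I_j$, $\mathcal T$, $X'$, $X'$ respectively. Define polynomials

$$\tilde G(x,w,s)=\sum_j\Big\{p_j(\ell_j(x,w))+\tfrac12\big(s_j-\kappa\ell_j(x,w)\big)^2\Big\},\qquad \tilde h=\nabla_w\tilde G,$$

$$P(x,s,v)=\big(\tilde G+[\tilde S\tilde h,\tilde h]\big)\big(x,\tilde w(x)+\sigma v,s\big)-e_0(x)-\tfrac12|s|^2-\tfrac12|v|^2 .$$

If $\kappa$ were $0$ and the approximations were exact, $P$ would vanish on $K'$ by (3.2). Hence $\|P\|_{k,K'}$ tends to $0$ as $\kappa$ and the errors of approximation tend to $0$, in any manner. We may therefore fix $\kappa$, $\tilde S$, $\tilde w$ and $e_0$ so that

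$$\|e-e_0\|_{n+3,X'}<\theta,\qquad |\tilde w-w|<\sigma/2\ \text{ on }X',\qquad \kappa^2\sum_j\ell_j^2<1/16\ \text{ on }\mathcal T,$$

and so that $C\|P\|_{k,K'}<\theta/2$ for *all* sufficiently good choices of the $p_j$.

*Part 3: The errors $g_j-p_j$ are restored.* Let $\chi_j$ be a smooth function supported in $I_j$ and equal to $1$ near $\ell_j(\mathcal T)$. Define $\omega_j$ by

$$\omega_j(\kappa t)=\chi_j(t)\,(g_j(t)-p_j(t)).$$

Since $\kappa$ is now fixed, $\omega_j'$ and $\omega_j''$ can be made uniformly small. Choose the $p_j$ so good that $\sum_j\sup|\omega_j'|<1/4$, and that Lemma 3-B yields functions $\psi_j$ with $\sum_j\sup|\psi_j''|<\theta/2$. In the case of polynomial type, take $p_j=g_j$ and $\psi_j=0$.

For $x\in X$ put

$$t_j=\ell_j(x,w(x)),\qquad s_j(x)=\kappa t_j-\omega_j'(\kappa t_j),\qquad v(x)=(w(x)-\tilde w(x))/\sigma .$$

Then $y(x)=(s(x),v(x))$ has norm less than $1$.

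Consider $\tilde G+\sum\psi_j(s_j)$ at the point $(x,w(x),s(x))$. By Lemma 3-B its gradient in $s$ is zero, and its value is

$$\sum_j\{p_j(t_j)+\omega_j(\kappa t_j)\}=\sum_jg_j(t_j)=e(x).$$

Its gradient in $w$ is

$$\tilde h=\sum_j\{p_j'(t_j)+\kappa\omega_j'(\kappa t_j)\}\nabla_w\ell_j=\sum_jg_j'(t_j)\nabla_w\ell_j=0.$$

Thus $[\tilde S\tilde h,\tilde h]$ vanishes at this point together with its gradient, whatever $\tilde S$ may be. It follows that

$$e_0(x)+\tfrac12|y|^2+P(x,y)+\sum_j\psi_j(s_j)$$

is stationary in $y$ at $y(x)$, with value exactly $e(x)$.

Replace $P$ near $K$ by the ridge sum of Lemma 3-A, and add $\sum\psi_j(s_j)$ to obtain $\Phi$. The weight of $\Phi$ is less than $\theta<1$, so $\frac12|y|^2+\Phi$ is convex in $y$. The stationary point is therefore a minimum, and (3.1) holds.

*Remark:* Approximating a coefficient such as $S$ while keeping a factor that vanishes exactly is a familiar device in real algebraic geometry (see [3]). It will be important in §5 that $M$ does not depend on $\theta$.

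## SECTION FOUR

## Completely Separable Programs

We say that a separable value (1.1) is *polynomial over* $X$ if its ridge sum is polynomial over the set of optimal points $(x,w(x))$, $x\in X$. It is then of polynomial type near $X$.

**LEMMA 4-A**

Let $X$ and $X'$ be convex bodies with $X\subset\operatorname{int}X'$. There is an $\eta>0$ with the following property. If $e$ is a stationary value near $X'$ and $\|e\|_{n+3,X'}<\eta$, then $|x|^2+e(x)$ agrees on $X$ with a separable value. If $e$ is of polynomial type, this separable value can be taken polynomial over $X$.

*Proof:* Let $C$ be the constant of Lemma 3-A for $X$ and $X'$, and let $\eta=1/(4C)$. Apply Theorem 3-C with $\theta<\min(\eta,1/2)$, and apply Lemma 3-A to $e_0$. On $X$ we obtain

$$|x|^2+e(x)=\min_y\Big\{|x|^2+\tfrac12|y|^2+\sum_jr_j(\ell_j(x,y))\Big\},$$

where $|\ell_j|=1$ and the ridge sum has weight less than $1$.

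Choose $c_j>\sup|r_j''|$ with $\sum c_j<1$. The functions $r_j(t)+\frac12c_jt^2$ are admissible. What remains is the positive definite form $|x|^2+\frac12|y|^2-\frac12\sum c_j\ell_j^2$, which is the sum of the squares of a basis of linear forms.

**LEMMA 4-B**

Let $\mathcal C$ be a family of smooth functions on $R^n$, closed under translations and positive linear combinations. Let $F$ be smooth near a compact set $X$. If $F$ is a uniform limit of members of $\mathcal C$ on a neighborhood of $X$, then it is a limit of members of $\mathcal C$ in every norm $\|\cdot\|_{k,X}$.

*Proof:* Choose a non-negative mollifier $\chi$ of small support such that $\|F-F*\chi\|_{k,X}$ is small. Next choose $V\in\mathcal C$ uniformly close to $F$. Derivatives may be placed on $\chi$, so $\|(F-V)*\chi\|_{k,X}$ is then small. Finally, the Riemann sums for $V*\chi$ belong to $\mathcal C$, and they converge to $V*\chi$ in $\|\cdot\|_{k,X}$.

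**THEOREM 4-C** (Representation Theorem)

Let $f$ be smooth near a convex body $X$. The following are equivalent:

(a) $f$ agrees near $X$ with a separable value;

(b) $f$ is a stationary value near $X$, and its Hessian is positive definite on $X$.

If $f$ is algebraic near $X$ with positive definite Hessian on $X$, these conditions hold, and the separable value can be taken polynomial over $X$.

*Proof:* By 2-A, (a) implies (b). Assume (b). Choose convex bodies $X\subset X_1\subset X_2\subset X_3$, each in the interior of the next, such that (b) still holds for $X_3$. Choose $\varepsilon>0$ so that $F=f-\varepsilon|x|^2$ is convex on $X_3$.

On $X_3$, $F$ is a uniform limit of maxima of finitely many affine functions $\lambda_i$. Hence it is a uniform limit of functions

$$\tau|x|^2+\tau\log\sum_ie^{\lambda_i(x)/\tau}=\min_{w\in R}\Big\{\tau|x|^2+w-\tau+\tau\sum_ie^{(\lambda_i(x)-w)/\tau}\Big\},\qquad\tau>0.$$

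Each of these agrees on $X_3$ with a separable value. Indeed, the exponentials can be made admissible by changing them outside a large interval, and this does not move the minimizers for $x\in X_3$.

Let $\eta$ be the number in Lemma 4-A for $X_1$ and $X_2$. By Lemma 4-B there is a separable value $V$ with

$$\|F-V\|_{n+3,X_2}<\varepsilon\eta.\tag{4.1}$$

The function $e=(F-V)/\varepsilon$ is a stationary value near $X_2$ by 2-A. By Lemma 4-A,

$$f=V+\varepsilon(|x|^2+e)$$

agrees on $X_1$ with a separable value. This proves (a).

Now let $f$ be algebraic, and hence of polynomial type. For each term $f_j$ of $V$, take a compact interval whose interior contains all the optimal arguments for $x\in X_2$. Replace $f_j$ by an admissible function which, on that interval, is a polynomial close to $f_j$ with $n+5$ derivatives. By the implicit function theorem, (4.1) persists if the approximation is good enough. Now $V$ is polynomial over $X_2$, so $e$ is of polynomial type, and the last assertion of Lemma 4-A applies.

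**COROLLARY 4-D**

Let $b_1,\dots,b_r$ be algebraic near a convex body $X$, and let $g_i$ be smooth near $b_i(X)$. If $\sum g_i\circ b_i$ has positive definite Hessian on $X$, it agrees near $X$ with a separable value.

*Proof:* Combine 2-A and 4-C.

For instance, $-\log\det$ is a separable value on every convex body of positive definite matrices.

## SECTION FIVE

## Monotone Networks

By a *network* we mean a finite connected graph with distinguished nodes $0,1,\dots,n$, called the terminals. Every two terminals are to be joined by a branch, and every branch $(i,k)$ carries an admissible function $f_{ik}$. The *energy* is

$$V(u_0,\dots,u_n)=\min\sum_{(i,k)}f_{ik}(u_i-u_k),\tag{5.1}$$

the minimum being taken over the potentials at the other nodes.

All functions of $u$ in this section are unchanged when a constant is added to every $u_i$. We regard them as functions of $x=(u_1-u_0,\dots,u_n-u_0)$, and we treat sets in the same way.

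Every energy is a separable value. Energies are closed under positive linear combinations (connect the networks in parallel), under translations, and under addition of affine functions of $x$. The simplest energy is

$$Q_n(u)=\sum_{0\le i<k\le n}(u_i-u_k)^2 .$$

We first remove transformers from small ridge sums by means of a bridge circuit.

**LEMMA 5-A**

For each $d\ge1$ there is a $\theta_d>0$ such that $Q_d+\Phi$ is an energy whenever $\Phi$ is a ridge sum on $R^d$ of weight less than $\theta_d$.

*Proof:* Put $L=d+1$, $\lambda=1/(2L^2)$ and $\theta_d=\lambda^2$. By taking convex combinations, we may assume that $\Phi=r\circ\ell$ with $|\ell|=1$ and $|r''|\le\lambda^2$. Write $\ell=\sum_{i=0}^d\alpha_iu_i$, where $\sum\alpha_i=0$ and $|\alpha_i|<L$.

Introduce two interior nodes with potentials $v_+$ and $v_-$. Join them to each terminal $i$ by branches with functions $(1/L\pm\lambda\alpha_i)t^2$; these coefficients are positive. Let $\bar u$ be the mean of the $u_i$, and let $\tau=2\lambda\ell$. The total energy of these branches is

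$$(v_+-\bar u-\tfrac12\tau)^2+(v_--\bar u+\tfrac12\tau)^2+2Q_d/L^2-\tfrac12\tau^2.$$

For given $s=v_+-v_-$, the least value of the first two terms is $\frac12(s-\tau)^2$.

The function $\omega(\tau)=\frac14\tau^2+r(\tau/(2\lambda))$ satisfies $\frac14\le\omega''\le\frac34$. The corresponding $\psi$ of Lemma 3-B is therefore admissible. Join the two interior nodes by a branch carrying $\psi$. Minimizing in $v_+$ and $v_-$ now gives

$$2Q_d/L^2-\tfrac14\tau^2+r\circ\ell .$$

This falls short of $Q_d+r\circ\ell$ by

$$\sum_{i<k}\big(1-2/L^2-\lambda^2\alpha_i\alpha_k\big)(u_i-u_k)^2 .$$

These coefficients are positive, so the difference is supplied by branches between the terminals.

**LEMMA 5-B**

Let $X$ and $X'$ be convex bodies with $X\subset\operatorname{int}X'$. There is an $\eta>0$ such that $Q_n+e$ agrees on $X$ with an energy whenever $e$ is a stationary value near $X'$ and $\|e\|_{n+3,X'}<\eta$.

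*Proof:* Let $C$ be the constant of Lemma 3-A for $X$ and $X'$, and let $\eta=\theta_n/(4C)$. Given $e$, let $M$ be as in Theorem 3-C, and put $d=n+M$.

Add $M$ nodes with potentials $v$. The minimum of $Q_d$ in $v$ is $cQ_n$, where $c=1+M/(n+1)$. Completing the square, we find an invertible linear change of variables $(x,v)\to(x,y)$, depending only on $n$ and $M$, such that

$$Q_d/(2c)=\tfrac12Q_n+\tfrac12|y|^2.$$

This change multiplies weights by at most a fixed constant.

Apply Theorem 3-C with $\theta<\eta$ so small that $Q_d/(2c)+\Phi$ is an energy with $d+1$ terminals, by Lemma 5-A. Declare the $M$ added terminals to be interior nodes. By (3.1), the resulting energy equals $\frac12Q_n+e-e_0$ on $X$. Finally, $\frac12Q_n+e_0$ agrees on $X$ with an energy, by Lemmas 3-A and 5-A.

It remains to identify the functions that can be approximated by energies. By a *region* we mean a set with non-empty interior of the form

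$$D=\{u\mid u_i-u_k\le\gamma_{ik}\text{ for all }i\ne k\},\qquad\gamma_{ik}\in R.$$

It is a convex body in the variables $x$.

**DEFINITION 5-C**

Let $\mu\in R^m$ and $\nu\in R^l$ be probability vectors with positive entries. A map $T:R^m\to R^l$ is a *non-linear average* if it preserves order, commutes with addition of constants, and satisfies $[T(p),\nu]=[p,\mu]$.

Given $u^1,\dots,u^m$ in a region $D$, define $\hat u^1,\dots,\hat u^l$ by applying $T$ at each terminal:

$$(\hat u_i^1,\dots,\hat u_i^l)=T(u_i^1,\dots,u_i^m),\qquad i=0,\dots,n.$$

The first two properties of $T$ imply that the new points lie in $D$. We say that $F$ has the *Jensen property* on $D$ if, for all such data,

$$\sum_\beta\nu_\beta F(\hat u^\beta)\le\sum_\alpha\mu_\alpha F(u^\alpha).\tag{5.2}$$

For $l=1$, (5.2) is convexity. For $m=l=2$, equal weights, and $T=(\max,\min)$, it is submodularity.

**LEMMA 5-D**

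Every energy has the Jensen property on every region.

*Proof:* We use the argument of Crandall and Tartar [7]. Write $E$ for the mean with respect to $\mu$ or $\nu$. For $p,p'\in R^m$ and $c\in R$, order preservation gives

$$(Tp-Tp'-c)_+\le T(\max(p,p'+c))-T(p'+c).$$

Taking means, we get $E(Tp-Tp'-c)_+\le E(p-p'-c)_+$. Also $E(Tp-Tp')=E(p-p')$. Therefore

$$Eg(Tp-Tp')\le Eg(p-p')$$

for every convex function $g$ on $R$. Now extend each $u^\alpha$ optimally to the interior nodes, apply $T$ at every node, and sum this inequality over the branches.

The converse is proved by using all possible samples as nodes, an idea taken from the algebraic theory of valued constraints [6].

**LEMMA 5-E**

A continuous function $F$ with the Jensen property on a region $D$ is a limit of energies, uniformly on compact subsets of $\operatorname{int}D$.

*Proof:* Convex functions that converge on a dense subset of an open convex set converge uniformly on its compact subsets [17, Theorem 10.8]. It is therefore enough to approximate $F$ on each finite subset of $D$.

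Suppose this is impossible. The energies form a convex cone which is invariant under addition of constants. By separation, there are points $u^\alpha,\hat u^\beta\in D$ and positive probability vectors $\mu\in R^m$, $\nu\in R^l$ such that (5.2) holds for every energy but fails for $F$. We shall show that these points are related by a non-linear average.

Take as nodes the terminals and, in addition, all points of $R^m$. For a terminal $i$ put $P_i=(u_i^\alpha)_\alpha$ and $T_i=(\hat u_i^\beta)_\beta$. For $p\in R^m$ put $P_p=p$, and let $T_p\in R^l$ be an unknown. Consider the convex inequalities

$$Eg(T_i-T_k)-Eg(P_i-P_k)\le0\tag{5.3}$$

for all nodes $i,k$ and all admissible $g$.

We claim that every finite subsystem has a solution. Suppose one does not. Enlarge it to include $g(t)=t^2$ for all pairs among its nodes and the terminals. The maximum of the left sides then tends to infinity with the unknowns, so it has a positive minimum. By the theorem of the alternative for convex inequalities [9], some non-negative combination of the left sides has a positive lower bound. Each left side is bounded below, so the multipliers can all be made positive.

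The multiplied functions $g$ define a network; let $V$ be its energy. Minimize the combination in the unknowns, separately for each $\beta$. The first terms of (5.3) contribute $\sum\nu_\beta V(\hat u^\beta)$, while the subtracted terms amount to at least $\sum\mu_\alpha V(u^\alpha)$. Hence (5.2) fails for $V$, a contradiction. This proves the claim.

The inequality with $i=p$, $k=0$ and $g(t)=t^2$ confines $T_p$ to a compact set. By Tychonoff's theorem, the whole system (5.3) has a solution. Put $T(p)=T_p$. The choice $g(t)=t^2$ shows that $T(P_i)=T_i$ at each terminal.

By passage to the limit, (5.3) also holds for $g(t)=(t-c)_+$ and $g(t)=\pm t$. The first choice gives $\max(Tp-Tp')\le\max(p-p')$, so $T$ preserves order and commutes with constants. The second shows that $ET(p)-Ep$ is constant. Subtracting this constant from $T$ leaves the values $F(\hat u^\beta)$ unchanged and makes $T$ a non-linear average. This contradicts the Jensen property of $F$.

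**THEOREM 5-F** (Network Theorem)

Let $F$ be smooth near a region $D$. Then $F$ agrees near $D$ with the energy of a network if and only if both of the following hold:

(a) $F$ is a stationary value near $D$;

(b) for some $\varepsilon>0$, $F-\varepsilon Q_n$ has the Jensen property on some region containing $D$ in its interior.

For algebraic $F$, condition (b) alone is necessary and sufficient.

*Proof:* An energy $V$ is a stationary value by 2-A. Since every two terminals are joined by an admissible branch, $V-\varepsilon Q_n$ is still an energy for small $\varepsilon$. Thus (b) follows from Lemma 5-D.

Conversely, assume (a) and (b). Choose convex bodies $X_1$ and $X_2$ with $D\subset\operatorname{int}X_1$ and $X_1\subset\operatorname{int}X_2$. Take them so close to $D$ that $F$ is a stationary value near $X_2$, and that $X_2$ is interior to the region in (b). Let $\eta$ be the number in Lemma 5-B for these bodies. By Lemmas 5-E and 4-B, there is an energy $V$ such that

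$$e=(F-\varepsilon Q_n-V)/\varepsilon$$

satisfies $\|e\|_{n+3,X_2}<\eta$. This $e$ is a stationary value. Hence $F=V+\varepsilon(Q_n+e)$ agrees on $X_1$ with a sum of two energies. The last assertion follows from 2-A.

**COROLLARY 5-G**

Let $F$ be a stationary value near a point $u^0$, for example an algebraic function. Then $F$ agrees near $u^0$ with the energy of a network if and only if

$$\frac{\partial^2F}{\partial u_i\,\partial u_k}(u^0)<0\quad\text{for all }i\ne k.$$

*Proof:* If $V$ is an energy, $V-\varepsilon Q_n$ is submodular for small $\varepsilon$ by Lemma 5-D. This proves necessity.

Conversely, the rows of the Hessian sum to zero. The quadratic part of $F$ at $u^0$ is therefore $\sum_{i<k}c_{ik}(u_i-u_k)^2$, with all $c_{ik}>0$. Fix $0<\varepsilon<\min c_{ik}$. Up to an affine function,

$$\rho^{-2}F(u^0+\rho u)=\sum_{i<k}(c_{ik}-\varepsilon)(u_i-u_k)^2+\varepsilon(Q_n+e_\rho).$$

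Here $e_\rho$ is a stationary value which tends to $0$ with all its derivatives, on bounded sets, as $\rho\to0$. Apply Lemma 5-B and undo the change of scale.

*Remark:* Suppose that $0\in D$ and $\nabla F(0)=0$ in Theorem 5-F. Then all the characteristics can be made to pass through the origin, as in the networks of Birkhoff and Diaz [2]. Shift the interior potentials so that they vanish at the equilibrium for $u=0$. The currents $f_{ik}'(0)$ then form a circulation, so subtracting $f_{ik}'(0)t$ from each $f_{ik}(t)$ does not change the sum in (5.1).

## SECTION SIX

## A Universal Quartic

Let $\varphi(t)=t^3+t^4$ for $t\ge0$, and $\varphi(t)=\infty$ for $t<0$. Let $\mathcal R$ be the class of functions of the form

$$\inf_w\Big\{\lambda_0(x,w)+\sum_j\varphi(\lambda_j(x,w))\Big\},\tag{6.1}$$

with finitely many affine $\lambda_j$, that never take the value $-\infty$. This class is closed under sums and affine substitutions. It is also closed under partial minimization, provided $-\infty$ does not result.

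**LEMMA 6-A**

If $p$ is a polynomial in one variable and $p''(t_0)>0$, then $p$ agrees near $t_0$ with a member of $\mathcal R$.

*Proof:* We may take $t_0=0$ and $p(t)=\sum_{k=0}^dc_kt^k$.

*Part 1: Reduction to degree four.* Use variables $z=(y_1,\dots,y_d,v)$, with $y_1=t$ and the convention $y_0=1$. Let $h_i=y_{i+1}-ty_i$ for $1\le i<d$, so that $y_k-t^k=\sum_{1\le i<k}t^{k-1-i}h_i$. Then

$$G_0=\sum_kc_ky_k-\sum_{1\le i<k\le d}c_k\,y_{k-1-i}\,h_i$$

has degree at most three, and $G_0-p(t)$ lies in the square of the ideal generated by the $h_i$. Let

$$G=G_0+C\sum_ih_i^2+C'(|z|^2-1)^2 .$$

Along the curve $y_k=t^k$, $v=(1-\sum_{k\ge1} y_k^2)^{1/2}$, the quartic $G$ equals $p(t)$ and is stationary in all variables other than $t$. At the point $z^0$ of the curve where $t=0$, its Hessian is positive definite, provided $C$ is large and $C'>0$.

*Part 2: Separation of the quartic.* The form $|z|^4$ is a positive multiple of the mean of $[z,a]^4$ over the unit sphere, and fourth powers span the quartic forms. Hence $|z|^4$ is interior to the cone of sums of fourth powers. For large $C'$, so is the leading form of $G$. The quadratic part of $G$ at $z^0$ is likewise interior to the cone of sums of squares.

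Fix finitely many linear forms whose squares, cubes and fourth powers span the forms of those degrees. Each of the two interior points is a positive combination of powers of these and of finitely many further forms. By the spanning property, any additional form can be included with a small positive coefficient, so one family serves for both. Thus, up to an affine function,

$$G=\sum_j(\alpha_js_j^2+\beta_js_j^3+\gamma_js_j^4),\qquad s_j=[z-z^0,a_j],\quad\alpha_j>0,\quad\gamma_j>0 .$$

*Part 3: A single term $\alpha s^2+\beta s^3+\gamma s^4$.* Let $a,b>0$ and $\sigma=\pm(1+4b)$. Near $s=0$, up to an affine function,

$$\varphi(b\pm as)=\tfrac38a^2(\sigma^2-1)s^2+a^3\sigma s^3+a^4s^4 .$$

Take $N$ such terms with $a=(\gamma/N)^{1/4}$. We need numbers $\sigma_i$ with $|\sigma_i|>1$ and

$$\sum_i\sigma_i=\beta/a^3,\qquad\sum_i(\sigma_i^2-1)=8\alpha/(3a^2).$$

As $N\to\infty$, the first right side is $O(N^{3/4})$ and the second tends to infinity. Let $N-2$ of the $\sigma_i$ be $\pm(1+1/N)^{1/2}$, with signs chosen so that their sum is within $2$ of $\beta/a^3$. The remaining two must have a prescribed bounded sum, and a prescribed sum of squares tending to infinity. For large $N$ they are real and exceed $1$ in absolute value.

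Consequently $G$ agrees near $z^0$ with a convex function of the form $\lambda_0+\sum\varphi\circ\lambda_j$. For small $t$, the stationary point in Part 1 is a global minimum of this function in the variables other than $t$. The resulting function of $t$ is convex and equals $p$ near $0$, so it never takes the value $-\infty$.

**LEMMA 6-B**

Let $p$ be a polynomial with $p''>0$ on a compact interval $I$. The function equal to $p$ on $I$ and to $\infty$ elsewhere belongs to $\mathcal R$.

*Proof:* Choose $c>0$ with $p''>4c$ on $I$. Apply Lemma 6-A to $ct^2-t^3-t^4$ at $0$, and add $\varphi$. We obtain $W\in\mathcal R$ which equals $ct^2$ for small $t\ge0$ and $\infty$ for $t<0$. If $[a,b]$ is short, $W(t-a)+W(b-t)$ equals $2ct^2$ plus an affine function on $[a,b]$, and is $\infty$ elsewhere.

Apply Lemma 6-A also to $p-2ct^2$ at each point of $I$. By compactness, the assertion holds for each subinterval of a sufficiently fine partition $t_0<\dots<t_r$ of $I$. By convexity, the function required is

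$$p(t_0)+\min\Big\{\sum_i\big(p(t_{i-1}+s_i)-p(t_{i-1})\big)\ \Big|\ 0\le s_i\le t_i-t_{i-1},\ \sum_is_i=t-t_0\Big\},$$

and this belongs to $\mathcal R$.

**THEOREM 6-C**

Let $X$ be a polytope with non-empty interior. Let $f$ be real-analytic near $X$, with positive definite Hessian on $X$. Then $f$ has a representation (1.3) on $X$ if and only if it is algebraic. The constraints in (1.3) can be chosen to be consistent exactly when $x\in X$.

*Proof:* Necessity follows from the Tarski–Seidenberg theorem.

For sufficiency, write $X=\{x\mid b_i(x)\ge0\text{ for all }i\}$ with affine $b_i$. For small $\varepsilon>0$,

$$f_1=f-\sum_i\{(\varepsilon b_i)^3+(\varepsilon b_i)^4\}$$

still has positive definite Hessian on $X$. By Theorem 4-C it agrees on $X$ with a separable value which is polynomial over $X$. Restrict each term to a compact interval which contains its optimal arguments and on which it is a polynomial. This does not change the minimum on $X$. By Lemma 6-B, $f_1$ agrees on $X$ with a member of $\mathcal R$. Adding $\sum\varphi(\varepsilon b_i)$, we obtain a representation (6.1) of the function equal to $f$ on $X$ and to $\infty$ elsewhere.

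Put $y=(\lambda_j(x,w))_{j\ge1}$. The triples $(x,y,\lambda_0)$ fill an affine set. A direction of this set with $y=0$ has $x=0$, because $X$ is bounded. It then has $\lambda_0=0$, because the infimum is not $-\infty$. Hence $\lambda_0$ is an affine function of $y$, and the possible pairs $(x,y)$ are described by equations $Ay=b+Bx$. The constant term of $\lambda_0$ is supplied by one more coordinate, constrained to equal $1$. The minimum is attained because the objective tends to infinity with $y$.

## SECTION SEVEN

## Counter-Examples

We show first that a semidefinite Hessian is not enough, even if non-smooth terms are allowed.

**THEOREM 7-A**

The convex function $\xi_1^2/\xi_2$ does not have the form (1.1) on any non-empty open subset of $\{\xi_2>0\}$, whatever convex functions $f_j:R\to R\cup\{\infty\}$ are used.

*Proof:* Suppose it does, and let $x^0$ be a point of the open set. Let $z^+$ and $z^-$ be optimal points $(x,w)$ over $(1\pm\delta)x^0$, for small $\delta>0$. Since $V$ is linear on rays, their midpoint $z^0$ is optimal over $x^0$, and each $f_j$ is affine between $\ell_j(z^-)$ and $\ell_j(z^+)$.

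Let $Z$ be the common kernel of those $\ell_j$ for which $\ell_j(z^-)=\ell_j(z^+)$. The objective is affine on $z^0+Z$ near $z^0$. Hence the convex function $V$ is affine near $x^0$ in every direction of the projection of $Z$ to $R^2$. This projection contains $x^0$ and lies in the kernel of the Hessian, so it is the line spanned by $x^0$. But there are only finitely many subspaces $Z$, and there are infinitely many such lines.

Next, degree four is needed in Theorem 6-C, even if separability is given up.

**THEOREM 7-B**

There is no polynomial $c$ of degree at most three such that, on some open interval,

$$t^2+t^4=\min\{c(y)\mid y\ge0,\ Ay=b+Bt\}.$$

*Proof:* Choose minimizers $y(t)$ semialgebraically. On a subinterval, $y(t)$ is analytic and the set of its vanishing coordinates is constant. Fix $t_0$ in this subinterval, and let $\hat y(t)=y(t_0)+(t-t_0)y'(t_0)$.

For $t$ near $t_0$, $\hat y(t)$ is feasible and has the same vanishing coordinates as $y(t)$. The gradient of $c$ at $y(t)$ is therefore orthogonal to $\hat y(t)-y(t)$, and

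$$0\le c(\hat y(t))-(t^2+t^4)=O(|\hat y(t)-y(t)|^2)=O((t-t_0)^4).$$

Thus the cubic $c(\hat y(t))$ is the third Taylor polynomial of $t^2+t^4$ at $t_0$. The difference displayed is then $-(t-t_0)^4$, a contradiction.

Finally, being a stationary value is a real restriction, even for functions given by a simple formula. The use of differential transcendence in questions of superposition goes back to Ostrowski [15].

**THEOREM 7-C**

The function $\xi_1\Gamma(\xi_2)$ is not a stationary value near any point with $\xi_2>0$. Hence, on a convex body in that half-plane, $\xi_1\Gamma(\xi_2)+C|x|^2$ is not a separable value, although its Hessian is positive definite for large $C$.

*Proof:* Suppose that (1.2) holds on an open set, with $G=\sum g_j\circ\ell_j$. Put $t_j=\ell_j(x,w(x))$, and include $t_0=\xi_2$ with $g_0=0$. Shrinking the set, we may assume that each $dt_j$, and each $dt_i\wedge dt_j$, vanishes either identically or nowhere.

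By Hölder's theorem [12], $\Gamma$ satisfies no algebraic differential equation. Each non-zero differential polynomial in $\Gamma$ with rational coefficients therefore has only isolated zeros. So there is a point $x^0$ in the set such that the Taylor coefficients $a_0,a_1,\dots$ of $\Gamma$ at $\xi_2^0$ are algebraically independent over the rationals.

Let $k$ be the field generated by the coefficients of the $\ell_j$ and the coordinates of $x^0$ and $w(x^0)$. Since $k$ is finitely generated, there is an $m_0$ such that the $a_m$ with $m\ge m_0$ are algebraically independent over $k(a_0,\dots,a_{m_0-1})$. For each $m\ge m_0$, there is thus a derivation $\partial$ of the field $R$ with $\partial a_m=1$ which annihilates $k$ and all other $a_i$.

Expand the identity $\xi_1\Gamma(\xi_2)=\sum g_j(t_j)$ in formal power series at $x^0$, and apply $\partial$ to the coefficients. We get

$$\xi_1(\xi_2-\xi_2^0)^m=\sum_j(\partial g_j)(t_j)+\sum_jg_j'(t_j)\,\ell_j(0,\partial w).$$

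The last sum is zero by stationarity.

Now translate so that $x^0=0$ and $t_j(0)=0$; the resulting multiple of $\xi_2^m$ is absorbed in the term $j=0$. Combine terms whose $t_j$ are constant or are functions of one another. We are left with $t_0,\dots,t_J$, whose linear parts $\lambda_0=\xi_2,\lambda_1,\dots,\lambda_J$ are pairwise independent. We have shown that the space of formal solutions $(h,h_0,\dots,h_J)$ of

$$\xi_1h(\xi_2)=\sum_{j=0}^Jh_j(t_j)\tag{7.1}$$

is infinite-dimensional.

On the other hand, let $m$ be the least order of any of the terms $\xi_1h(\xi_2)$, $h_j(t_j)$ in a non-zero solution. The part of (7.1) of degree $m$ is a non-trivial linear relation among

$$\xi_1\xi_2^{m-1},\quad\xi_2^m,\quad\lambda_1^m,\ \dots,\ \lambda_J^m .$$

These forms are independent when $m\ge J+1$, by the confluent Vandermonde determinant. A solution is therefore determined by its terms of degree at most $J$, and the space is finite-dimensional. This contradiction proves the first assertion. The second follows from 2-A.

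*Remark:* We do not know whether $\xi_1\log\xi_2$ is a stationary value.

## APPENDIX A

## Polynomials as Ridge Sums

We prove Lemma 3-A here. Fourier integrals give *approximation* by ridge sums of controlled size, as in Barron [1]. For polynomials, a duality argument gives exact finite sums. Two classical theorems are needed.

*Paley–Wiener–Schwartz theorem* [20, Chap. VII]. An entire function of exponential type on $\mathbb C^d$ that has polynomial growth on $R^d$ is the Fourier transform of a distribution with compact support.

*Support theorem* [10, Chap. I]. If a smooth function with compact support has integral zero over every hyperplane that misses a given compact convex set, then it vanishes outside that set.

*Proof of Lemma 3-A:* For a polynomial $P$, let $N(P)$ be the infimum of $\sum_j\|p_j\|_{2,[K,a_j]}$ over all representations $P(z)=\sum p_j([z,a_j])$ with polynomials $p_j$ and unit vectors $a_j$. This is a seminorm. It is enough to prove that

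$$N(P)\le C\|P\|_{d+3,K'}.\tag{A.1}$$

Indeed, cutting off $p_j''$ just outside the interval $[K,a_j]$ then gives the required ridge sum, with $C$ doubled.

By the Hahn–Banach theorem, it suffices to prove (A.1) with $N(P)$ replaced by $\Lambda(P)$, where $\Lambda$ is any linear functional on polynomials with $|\Lambda|\le N$. Such a functional satisfies

$$|\Lambda(p([z,a]))|\le\|p\|_{2,[K,a]}\quad\text{for }|a|=1.\tag{A.2}$$

Let $K$ lie in the ball of radius $\rho\ge1$ about the origin. By (A.2) and the polarization formula, a monomial of degree $m$ satisfies

$$|\Lambda(z^\alpha)|\le\frac{m^m}{m!}(1+m)^2\rho^m\le(1+m)^2(3\rho)^m.$$

Hence $L(\zeta)=\sum_\alpha\Lambda(z^\alpha)(-i\zeta)^\alpha/\alpha!$ is entire and of exponential type. For real $\zeta$, apply (A.2) to the Taylor polynomials of $\cos|\zeta|t$ and $\sin|\zeta|t$. This gives

$$|L(\zeta)|\le2(1+|\zeta|)^2.\tag{A.3}$$

Thus $L$ is the Fourier transform of a distribution $U$ with compact support, and $U=\Lambda$ on polynomials.

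By polynomial approximation, (A.2) holds for $U$ with any smooth function $g$ in place of $p$. In particular, $U$ annihilates $g([z,a])$ if $g$ vanishes near $[K,a]$. Convolve $U$ with a mollifier supported in the ball of radius $\delta$. The result has integral zero over every hyperplane at distance more than $\delta$ from $K$. By the support theorem it vanishes at distance more than $\delta$ from $K$. Letting $\delta\to0$, we see that $U$ is supported in $K$.

Fix a smooth function $\chi$, supported in $K'$ and equal to $1$ near $K$. Then $\Lambda(P)=U(\chi P)$. The Fourier transform of $\chi P$ is bounded by a constant times

$$(1+|\zeta|)^{-d-3}\|P\|_{d+3,K'}.$$

Parseval's formula and (A.3) now give (A.1), with a constant depending only on $\chi$ and $d$.
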